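# DIFFERENTIATING ALGORITHMS FOR MINIMIZATION PROBLEMS OVER FIXED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex quadratic function over the fixed point set of a nonexpansive mapping, with data depending on a parameter. We ask whether the derivatives of the implicit and explicit approximations converge to the derivative of the minimizer. For locally Lipschitz semialgebraic mappings in $\mathbb R^d$ and $C^1$ semialgebraic objective coefficients, we prove that they do, at a polynomial rate, for all parameters outside a semialgebraic set of lower dimension. No constraint qualification or uniqueness of fixed points is needed. The control sequences of the explicit algorithm are assumed semialgebraic, with $\alpha_n\to0$ and $\lim n\gamma(1-\beta_n)\alpha_n>1$, where $\gamma$ is the strong convexity constant. The threshold $1$ is sharp when $\beta_n=0$. For arbitrary nonexpansive mappings of a separable Hilbert space, with the standard control conditions and one parameter entering only the objective, the derivatives converge in mean square for every mapping with a given fixed point set if and only if a curvature integral of that set vanishes.

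**Key Words and Phrases:** Nonexpansive mapping, minimization problem, Halpern iteration, automatic differentiation, semialgebraic mapping.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 90C31, 49J52, 14P10.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Let $T:C\to C$ be nonexpansive, that is, 1-Lipschitz, with fixed point set $F(T)\neq\emptyset$. Given $u\in H$ and a bounded self-adjoint operator $Q\ge\gamma I$, where $\gamma>0$, denote by $z$ the unique solution of

$$\min_{x\in F(T)}\ \tfrac12\langle Qx,x\rangle-\langle u,x\rangle. \tag{1.1}$$

Building on methods that go back to Browder [7], Halpern [14], Yamada [25] and Xu [24], Yao, Liou and Yao [26] approximated $z$ by the implicit algorithm

$$x_t=P_C[(I-tQ)Tx_t+tu],\qquad 0<t<1/\|Q\|, \tag{1.2}$$

and by the explicit algorithm

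$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[(I-\alpha_nQ)Tx_n+\alpha_nu],\qquad x_0\in C, \tag{1.3}$$

where $\alpha_n,\beta_n\in[0,1]$. In their setting

$$u=0,\qquad Q=I+\mu B,\qquad T=ST_r(I-rA). \tag{1.4}$$

Here $B$ is self-adjoint and strongly positive, $S$ is nonexpansive, $A$ is $\alpha$-inverse-strongly monotone, $0<r<2\alpha$, and $T_r$ is the resolvent of an equilibrium bifunction. The mapping $T_r(I-rA)$ is averaged, and its fixed points form the solution set $\Omega$ of an equilibrium problem. Hence $F(T)=F(S)\cap\Omega$ whenever this intersection is nonempty.

The weight $\mu$ makes (1.4) a family of problems. To tune $\mu$, or any parameter $\theta$ on which $Q$, $u$ or $T$ depends, one needs the derivative $Dz(\theta)$. The equation $z=Tz$ does not determine it, since this equation does not even determine $z$. The natural substitute is to differentiate the algorithm. This leads to the question of the present paper:

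*Do the derivatives of the approximations (1.2) and (1.3) converge to $Dz$?*

For smooth iterations, Gilbert [12] and Beck [2] proved convergence of derivatives when the limiting linearization has spectral radius less than one. Bolte, Pauwels and Vaiter [6] obtained almost everywhere convergence for nonsmooth iterations whose generalized Jacobians are uniformly contractive. Mehmood and Ochs [19] studied time-varying updates in a linearly convergent regime; see also [18]. Pauwels and Vaiter [20] treated the Sinkhorn–Knopp algorithm, and Iutzeler, Pauwels and Vaiter [15] treated stochastic gradient descent for smooth strongly convex functions.

These results do not cover (1.3). Its contraction constants tend to one, and its limiting mapping may be nonsmooth and have a continuum of fixed points. When $T$ depends on $\theta$, the usual estimates do not even bound $Dx_n$.

We give two answers.

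**Semialgebraic data.** Let $H=\mathbb R^d$ and let all data be semialgebraic, with $T$ locally Lipschitz in $(x,\theta)$ and $Q,u$ of class $C^1$. Suppose that the control sequences are semialgebraic and

$$\alpha_n\to0,\qquad \lim_{n\to\infty}n\gamma(1-\beta_n)\alpha_n\in(1,\infty]. \tag{1.5}$$

Then the derivatives converge at a polynomial rate for every $\theta$ outside a semialgebraic set of lower dimension (Theorems 3.1 and 3.3). For one parameter there are only finitely many exceptions. To our knowledge, this is the first such theorem for general semialgebraic nonexpansive mappings. For Halpern's iteration it applies to $\alpha_n=c/(n+c)$ with any $c>1$, whereas the classical choice $\alpha_n=1/(n+2)$ can fail at every parameter (Example 3.5).

**Arbitrary nonexpansive mappings.** Let $T$ be fixed, let $Q$ and $u$ be $C^1$ functions of $\theta\in[0,1]$, and impose the control conditions of [26]. Then the asymptotic mean square error of the derivatives is bounded in terms of a curvature integral of $F(T)$ along the path of minimizers (Theorem 3.6). In a separable space, every closed convex set is the fixed point set of a $C^\infty$ nonexpansive mapping whose error is at least this integral (Theorem 3.7). In particular, smoothness cannot replace semialgebraicity in the first answer.

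## 2. Preliminaries

The control conditions of [26] are:

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$.

**Lemma 2.1.** ([26, Theorems 3.1 and 3.3]) *The net (1.2) converges strongly to $z$ as $t\to0$. Under (C1) and (C2), so does the sequence (1.3).*

To obtain this form, take $S=T$, $A=0$ and the zero bifunction in [26], translate by $Q^{-1}u$, and write $Q=\frac\gamma2(I+B)$.

**Lemma 2.2.** *Let $a_n\ge0$.*

(i) ([8]) *If $0<b<c$ and $a_{n+1}\le(1-c/n)a_n+O(n^{-1-b})$, then $a_n=O(n^{-b})$.*

(ii) ([24]) *If $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $a_{n+1}\le(1-\lambda_n)a_n+o(\lambda_n)$, then $a_n\to0$.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A mapping, possibly set-valued, is semialgebraic if its graph is. We call a sequence semialgebraic if it eventually agrees with a semialgebraic function of a real variable. An example is $c(n+1)^{-b}$ with rational $b$.

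We use the following standard facts [1, 3].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers limits, suprema and derivatives.
- A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection.
- A semialgebraic function on an open set is $C^3$ outside a set of lower dimension. For nonempty semialgebraic $D$, we have $\dim(\overline D\setminus D)<\dim D$.
- A real semialgebraic function of one variable has convergent Puiseux expansions at $0+$ and at $+\infty$.
- (*Transfer.*) A first-order statement has the same truth value in a real closed field and in any real closed extension.

Let $\Theta\subset\mathbb R^m$ be nonempty, open and semialgebraic. A property holds *for generic $\theta$* if it holds outside a semialgebraic subset of $\Theta$ of dimension less than $m$.

To describe differentiation of nonsmooth algorithms, we use a version of the conservative Jacobians of Bolte and Pauwels [5]. A *Jacobian field* of a locally Lipschitz mapping $f$ is a locally bounded mapping $\mathcal D$, whose values are nonempty sets of matrices, such that along every Lipschitz curve $y$,

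$$(f\circ y)'(\tau)=Ny'(\tau)\quad\text{for all }N\in\mathcal D(y(\tau)),\ \text{for almost every }\tau. \tag{2.1}$$

It follows from the definition that sums and compositions have Jacobian fields given by the usual rules.

**Lemma 2.3.** ([10, Theorem 5.8], [5]) *The Clarke Jacobian $\partial f$ of a locally Lipschitz semialgebraic mapping is a semialgebraic Jacobian field.*

The next lemma follows from Puiseux's theorem with parameters [21]. We include a proof.

**Lemma 2.4.** *Let $f:(0,1)\times\Theta\to\mathbb R^l$ be semialgebraic. For generic $\theta_0$, there are $\delta,M>0$ and a neighborhood $\mathcal U$ of $\theta_0$ such that $f$ is analytic on $(0,\delta)\times\mathcal U$ and*

$$\|D_\theta f(t,\theta_0)\|\le M\|f(t,\theta_0)\|,\qquad 0<t<\delta.$$

*Proof.* We may assume $l=1$. The graph of $f$ lies in the zero set of a nonzero polynomial $P_0(t,\theta)\,y\,P_1(t,\theta,y)$, where $P_1$ is square-free and not divisible by $y$. Let $\Delta(t,\theta)$ be the product of $P_0$ with the leading coefficient, constant coefficient and discriminant of $P_1$ in $y$. The discriminant is omitted if the degree is zero. Write $\Delta=t^j\Delta_1$ with $\Delta_1(0,\cdot)\not\equiv0$.

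For generic $\theta_0$ we have $\Delta_1(0,\theta_0)\ne0$. The discontinuity set of $f$ has dimension at most $m$, so its closure meets $\{t=0\}$ in dimension less than $m$. Thus, for generic $\theta_0$, the function $f$ is also continuous on some connected set $(0,\delta)\times\mathcal U$.

On the product of a small punctured complex disc and a polydisc about $\theta_0$, the roots of $P_1$ are distinct and nonzero. They become single-valued holomorphic functions after a substitution $t=\tau^q$. Both they and their reciprocals are bounded by a power of $1/|\tau|$. Hence each root has the form $\tau^kg(\tau,\theta)$, with $g$ holomorphic and $g(0,\theta_0)\neq0$.

By continuity, $f$ is zero or one of these roots throughout $(0,\delta)\times\mathcal U$. In the second case, $D_\theta f/f=D_\theta g/g$ is bounded near $(0,\theta_0)$. □

The following lemma is our main tool. It solves a singular differential equation with a merely Lipschitz right-hand side, up to an error $o(t)$. The difficulty is that the exponents of successive corrections might accumulate. For exact series solutions of algebraic differential equations, accumulation was excluded by Grigoriev and Singer [13]. The derivative bound in Step 3 is a standard device; compare [16].

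**Lemma 2.5.** *Let $Y:(0,1)\times\mathbb R^d\times\Theta\to\mathbb R^d$ be semialgebraic. Suppose that, for each $\theta$, the limit $z(\theta)=\lim_{t\to0}Y(t,0,\theta)$ exists, and there is $\Lambda<1$ such that $Y(t,\cdot,\theta)$ is $\Lambda$-Lipschitz for all small $t$. Then there are an integer $q\geq1$ and semialgebraic mappings $\xi_1,\dots,\xi_q:\Theta\to\mathbb R^d$ such that, for every $\theta$, the function $p(t)=z(\theta)+\sum_{j=1}^q\xi_j(\theta)t^{j/q}$ satisfies*

$$Y(t,tp'(t),\theta)-p(t)=o(t)\qquad(t\to0). \tag{2.2}$$

*Proof.* Let $\Theta_q$ be the semialgebraic set of parameters for which some $\xi_1,\dots,\xi_q$ give (2.2). By semialgebraic selection, it suffices to show that $\Theta_q=\Theta$ for some $q$.

Suppose not. Since $\Theta_q\subset\Theta_{q'}$ when $q$ divides $q'$, no finite union of these sets covers $\Theta$. The compactness theorem of first-order logic gives a real closed extension $\Bbbk$ of $\mathbb R$ and a point $\theta\in\Theta(\Bbbk)$ that belongs to no $\Theta_q(\Bbbk)$. Fix this point. By transfer, the hypotheses hold for it, with $\Lambda\in\Bbbk$ and $z\in\Bbbk^d$.

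Let $\mathbb L$ be the field of formal series $\sum_{a\in\mathbb Q}c_at^a$ with coefficients in $\Bbbk$ and well-ordered support. Order it so that $t$ is positive and infinitesimal over $\Bbbk$. Let $\mathbb P$ be the subfield of series whose exponents have a common denominator. Both fields are real closed [1, 11]. For a vector of series, let $v$ denote its least exponent, with $v(0)=\infty$. Let $\delta=t\,d/dt$ act termwise.

A formula over $\Bbbk$ holds for all small positive arguments exactly when it holds at $t\in\mathbb L$. Thus a semialgebraic function $f$ over $\Bbbk$ is $o(t^a)$ exactly when $v(f(t))>a$. Write $Y=Y(t,\cdot,\theta)$. This is a $\Lambda$-Lipschitz mapping of $\mathbb L^d$, semialgebraic over $\mathbb P$. We reach a contradiction by finding a finite sum

$$p=z+\sum_i c_it^{a_i},\qquad 0<a_i\le1,\qquad v(Y(\delta p)-p)>1. \tag{2.3}$$

*Step 1. Successive corrections.* Start with $p_1=z$. Given $p_i$, put $a_i=v(Y(\delta p_i)-p_i)$, so that $a_1>0$. Stop if $a_i>1$. Otherwise, for $c\in\Bbbk^d$, the vector

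$$Y(\delta p_i+a_ict^{a_i})-p_i$$

has no exponent below $a_i$. Denote its coefficient of $t^{a_i}$ by $\Psi(c)$.

The mapping $\Psi$ is a limit of a semialgebraic family, so it is semialgebraic over $\Bbbk$. It is also $\Lambda$-Lipschitz. By transfer of Banach's theorem it has a fixed point $c_i$, and $c_i\neq0$ because $\Psi(0)\ne0$. Setting $p_{i+1}=p_i+c_it^{a_i}$ gives $a_{i+1}>a_i$.

If this process stops, we have (2.3). Assume that it does not, so that $a_i\uparrow a_*\le1$. Set $p=z+\sum_{i\ge1}c_it^{a_i}\in\mathbb L^d$, and write $x\equiv y$ when $v(x-y)\ge a_*$. Comparison with each $p_i$ gives $Y(\delta p)\equiv p$.

*Step 2. A smooth chart of controlled size.* Among all $\eta\equiv\delta p$, choose one for which the transcendence degree $e$ of $\mathbb P(\eta)$ over $\mathbb P$ is least. Then $Y(\eta)\equiv p$. Since $\eta$ has infinitely many exponents in $(0,a_*)$, it does not belong to $\mathbb P^d$. Hence $e\ge1$.

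Choose $e$ coordinates $\zeta$ of $\eta$ that form a transcendence basis. Then $\eta=G(\zeta)$, where $G$ is semialgebraic over $\mathbb P$ and $e$ of its components are the coordinate functions. The point $\zeta$ lies in no $\mathbb P$-semialgebraic set of dimension less than $e$. Consequently $G$ is smooth near $\zeta$, and every $\mathbb P$-semialgebraic condition true at $\zeta$ holds near $\zeta$.

Replace $\zeta$ by the coordinates corresponding to an $e\times e$ minor of $DG(\zeta)$ of largest absolute value. These again form a transcendence basis, by the Jacobian criterion. By Cramer's rule, all entries of the new matrix $DG(\zeta)$ have absolute value at most one.

Put $Z=Y\circ G$. There is an open $\mathbb P$-semialgebraic set $O\subset\mathbb L^e$ containing $\zeta$ on which:

- $G$ and $Z$ are $C^3$;
- $\|DG\|\le d$, and hence $\|DZ\|\le d$;
- each third partial derivative of each component of $G$ and $Z$ has constant sign.

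We claim that $O$ contains the closed ball about $\zeta$ of radius $t^b$, for some rational $b<a_*$. Otherwise, a point $\zeta'\notin O$ nearest to $\zeta$ satisfies $\zeta'\equiv\zeta$. The mapping $G$ is $d$-Lipschitz on the segment $[\zeta,\zeta')$, so along this segment it has a limit $\eta'\equiv\eta$. This limit belongs to $\overline{G(O)}\setminus G(O)$, a $\mathbb P$-semialgebraic set of dimension less than $e$. This contradicts the minimality of $e$.

*Step 3. Linearization.* A first partial derivative of a component of $G$ or $Z$ is bounded by $d$ on this ball. It is also convex or concave along every coordinate line. Therefore all second partial derivatives are bounded by $4d\,t^{-b}$ on the concentric ball of half the radius.

Choose a rational $b'$ with $(a_*+b)/2<b'<a_*$. Let $\zeta_0\in\mathbb P^e$ be the sum of the finitely many terms of $\zeta$ with exponent less than $b'$, and put $h=\zeta-\zeta_0$. Since $2b'-b>a_*$, Taylor's formula, valid by transfer, gives

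$$\delta p\equiv G(\zeta_0)+DG(\zeta_0)h,\qquad p\equiv Z(\zeta_0)+DZ(\zeta_0)h. \tag{2.4}$$

*Step 4. Comparison of coefficients.* The entries of $G(\zeta_0)$, $Z(\zeta_0)$, $DG(\zeta_0)$ and $DZ(\zeta_0)$ belong to $\mathbb P$. Their exponents therefore lie in one lattice $N^{-1}\mathbb Z$. The two matrices have no negative exponents. Denote their constant terms by $G_0$ and $Z_0$.

The series $p$ has exponents below $a_*$ that lie outside the lattice. By (2.4), so does $h$. Let $a$ be the least exponent of $h$ outside the lattice, and let $h_a\neq0$ be its coefficient. Then $0<a<a_*\le1$. Comparing the coefficients of $t^a$ in (2.4) yields

$$G_0h_a=aZ_0h_a.$$

The Lipschitz property of $Y$ gives $\|DZ(\zeta_0)h_a\|\le\Lambda\|DG(\zeta_0)h_a\|$. Taking constant terms, we get $\|Z_0h_a\|\le\Lambda\|G_0h_a\|$. Since $a\Lambda<1$, it follows that $G_0h_a=0$. This is impossible, because $G_0$ contains an identity block.

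The process in Step 1 therefore stops, which proves the lemma. □

## 3. Main results

We first work under the following assumption.

**(S)** $H=\mathbb R^d$ and $C$ is semialgebraic. The mapping $T:\mathbb R^d\times\Theta\to C$ is semialgebraic and locally Lipschitz, and each $T(\cdot,\theta)$ is nonexpansive and has a fixed point. The functions $Q(\theta)$ and $u(\theta)$ are semialgebraic and $C^1$, with $Q(\theta)$ symmetric and $Q(\theta)\ge\gamma I$.

A mapping given only on $C$ is extended by composing it with $P_C$. For the implicit algorithm, Lemma 2.4 suffices.

**Theorem 3.1.** *Assume (S). For generic $\theta$, the minimizer $z$ is analytic near $\theta$, and there is $\varepsilon>0$ such that the net (1.2) satisfies $\|Dx_t(\theta)-Dz(\theta)\|=O(t^\varepsilon)$ as $t\to0$.*

*Proof.* The mapping $(t,\theta)\mapsto x_t(\theta)$, extended by zero where undefined, is semialgebraic. So is its limit $z$. Apply Lemma 2.4 to $z$ and to $x_t-z$. Finally, a semialgebraic function of $t$ that tends to zero is $O(t^\varepsilon)$ for some $\varepsilon>0$. □

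This argument does not apply to (1.3), since $x_n(\theta)$ is generally not semialgebraic in $n$. We treat the explicit algorithm through a general theorem on slowly contracting iterations. A Jacobian with respect to $(x,\theta)$ is written in blocks as $[U\ V]$.

**Theorem 3.2.** *For real $s\ge s_0$, let $\Phi_s:\mathbb R^d\times\Theta\to\mathbb R^d$ be locally Lipschitz with a Jacobian field $\mathcal D_s$, both semialgebraic in $(s,x,\theta)$. Suppose that for each $\theta$:*

(a) *there is $c>1$ such that, for all large $s$, the mapping $\Phi_s(\cdot,\theta)$ is $(1-c/s)$-Lipschitz, and $\|U\|\le1-c/s$ for all $x$ and all $[U\ V]\in\mathcal D_s(x,\theta)$;*

(b) *the fixed point of $\Phi_s(\cdot,\theta)$ converges to a point $z(\theta)$ as $s\to\infty$.*

*Then, for generic $\theta$, the mapping $z$ is analytic near $\theta$ and there is $\varepsilon>0$ with the following property. Any sequences satisfying, for all large $n$,*

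$$x_{n+1}=\Phi_n(x_n,\theta),\qquad J_{n+1}=U_nJ_n+V_n,\qquad [U_n\ V_n]\in\mathcal D_n(x_n,\theta),$$

*obey*

$$\|x_n-z(\theta)\|+\|J_n-Dz(\theta)\|=O(n^{-\varepsilon}).$$

*Proof.* We establish three assertions in turn.

(1) There is a semialgebraic mapping $X(s,\theta)$ such that, for each $\theta$ and some $\varepsilon>0$,

$$X(s,\theta)-z(\theta)=O(s^{-\varepsilon}),\qquad \Phi_s(X(s,\theta),\theta)-X(s+1,\theta)=O(s^{-2-\varepsilon}). \tag{3.1}$$

(2) For generic $\theta$ there is $M$ such that

$$\|U\,D_\theta X(s,\theta)+V-D_\theta X(s+1,\theta)\|\le M(\|w\|+s^{-2}) \tag{3.2}$$

for all large $s$, all $\|w\|\le1$ and all $[U\ V]\in\mathcal D_s(X(s,\theta)+w,\theta)$.

(3) The stated rates hold.

*Proof of (1).* When $\Phi_{1/t}(\cdot,\theta)$ is a strict contraction, let $Y(t,\eta,\theta)$ be the unique solution $x$ of

$$x=\Phi_{1/t}(x,\theta)+t\eta.$$

Put $Y=0$ otherwise. Then $Y$ is semialgebraic. By (a), it is $(1/c)$-Lipschitz in $\eta$ for small $t$. By (b), $Y(t,0,\theta)\to z(\theta)$. Take $p$ from Lemma 2.5 and, with $t=1/s$, define

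$$X(s,\theta)=Y(t,tp'(t),\theta),\qquad P(s)=p(1/s).$$

Fix $\theta$ and omit it from the notation. For large $s$,

$$\Phi_s(X(s))=X(s)-t^2p'(t)=X(s)+P'(s).$$

By (2.2), $X-P=o(1/s)$. The Puiseux expansion of this difference gives $X-P=O(s^{-1-\varepsilon})$ and $(X-P)'=O(s^{-2-\varepsilon})$ for some $\varepsilon\in(0,1/q]$. Moreover, $P-z=O(s^{-1/q})$ and $P''=O(s^{-2-1/q})$. Hence

$$X(s+1)-X(s)=P'(s)+O(s^{-2-\varepsilon}),$$

and (3.1) follows.

*Proof of (2).* This estimate is related to Verdier's condition [22] and to the semismoothness of semialgebraic mappings [4]. What matters here is that $M$ does not depend on $s$.

Set $D_\theta X=0$ wherever the derivative does not exist. Let $\sigma(s,\theta)$ be the supremum of

$$\frac{\|U\,D_\theta X(s,\theta)+V-D_\theta X(s+1,\theta)\|}{\|w\|+s^{-2}}$$

over $\|w\|\le1$ and $[U\ V]\in\mathcal D_s(X(s,\theta)+w,\theta)$. It is finite because $\mathcal D_s$ is locally bounded. Choose semialgebraic selections $w(s,\theta)$, $U(s,\theta)$ and $V(s,\theta)$ at which the quotient is at least $\sigma(s,\theta)/2$. Put

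$$f(s,\theta)=\Phi_s\big(X(s,\theta)+w(s,\theta),\theta\big)-X(s+1,\theta).$$

Apply Lemma 2.4, in the variable $t=1/s$, to $z$, $X-z$, $w$, $U$, $V$ and $f$. Fix a parameter $\theta$ that is generic for all of them. For large $s$, these mappings are analytic near $\theta$, and at $\theta$ we have

$$\|D_\theta w\|\le M_1\|w\|,\qquad \|D_\theta f\|\le M_1\|f\|\le M_1(\|w\|+s^{-2}). \tag{3.3}$$

The last inequality uses (a) and (3.1). The same lemma gives

$$D_\theta X(s,\theta)-Dz(\theta)=O(s^{-\varepsilon}). \tag{3.4}$$

Now fix a large $s$ and apply (2.1) as the parameter moves along coordinate lines through $\theta$. Column by column, we obtain

$$D_\theta f=U\big(D_\theta X(s,\cdot)+D_\theta w\big)+V-D_\theta X(s+1,\cdot)$$

almost everywhere on those lines near $\theta$. Both sides are continuous, so equality holds at $\theta$. By (3.3) and $\|U\|\le1$,

$$\sigma(s,\theta)\le\frac{2\|D_\theta f-UD_\theta w\|}{\|w\|+s^{-2}}\le4M_1.$$

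*Proof of (3).* Keep this generic $\theta$, and decrease $\varepsilon$ so that $\varepsilon<\min\{1,c-1\}$. Put $w_n=x_n-X(n,\theta)$. By (a) and (3.1),

$$\|w_{n+1}\|\le(1-c/n)\|w_n\|+O(n^{-2-\varepsilon}).$$

Since $1+\varepsilon<c$, Lemma 2.2(i) gives $w_n=O(n^{-1-\varepsilon})$.

Next put $E_n=J_n-D_\theta X(n,\theta)$. Then

$$E_{n+1}=U_nE_n+\big(U_nD_\theta X(n,\theta)+V_n-D_\theta X(n+1,\theta)\big).$$

Using (3.2) with $w=w_n$, we get

$$\|E_{n+1}\|\le(1-c/n)\|E_n\|+O(n^{-1-\varepsilon}).$$

Hence $E_n=O(n^{-\varepsilon})$. Together with (3.1) and (3.4), this proves the theorem. □

We return to (1.3). Fix a semialgebraic Jacobian field $\mathcal D$ of $T$ whose $x$-blocks have norm at most one. The Clarke Jacobian is one choice. For a composition such as (1.4), one may also multiply the Clarke Jacobians of its nonexpansive factors, provided these factors are semialgebraic and locally Lipschitz in $(x,\theta)$.

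Put $w_n=T(x_n,\theta)$ and $v_n=w_n-\alpha_n(Qw_n-u)$. Automatic differentiation of (1.3) selects $[U_n\ V_n]\in\mathcal D(x_n,\theta)$ and $\Pi_n\in\partial P_C(v_n)$, and computes, for $h\in\mathbb R^m$,

$$\begin{aligned}J_{n+1}h=\beta_nJ_nh+(1-\beta_n)\Pi_n\big[&(I-\alpha_nQ)(U_nJ_n+V_n)h\\&+\alpha_n\big(Du\,h-(DQ\,h)w_n\big)\big].\end{aligned} \tag{3.5}$$

**Theorem 3.3.** *Assume (S), and let $\{\alpha_n\}$ and $\{\beta_n\}$ be semialgebraic sequences satisfying (1.5). For generic $\theta$ there is $\varepsilon>0$ such that*

$$\|J_n-Dz(\theta)\|=O(n^{-\varepsilon})$$

*for every $x_0\in C$, every $J_0$ and all selections in (3.5). Moreover, for generic $\theta$ and every $h$, the one-sided directional derivatives of the iterates satisfy $x_n'(\theta;h)\to Dz(\theta)h$.*

*Proof.* Extend the control sequences to semialgebraic functions $\alpha(s)$ and $\beta(s)$. The inequalities and limits assumed along the integers then hold for large real $s$. Let $\Phi_s$ be the corresponding right-hand side of (1.3), and let $\mathcal D_s$ be its Jacobian field described by (3.5).

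Once $\alpha(s)\|Q\|\le1$, we have $\|I-\alpha(s)Q\|\le1-\gamma\alpha(s)$. Thus the Lipschitz constant of $\Phi_s(\cdot,\theta)$ and the norms of the $x$-blocks of $\mathcal D_s$ are at most

$$1-\gamma(1-\beta(s))\alpha(s).$$

So (1.5) implies (a). The fixed point of $\Phi_s(\cdot,\theta)$ is the point (1.2) with $t=\alpha(s)$, and Lemma 2.1 gives (b). The first assertion follows from Theorem 3.2.

For fixed $n$ and $x_0$, the mappings $x_n$, $w_n$, $v_n$ and $P_Cv_n$ are semialgebraic and locally Lipschitz in $\theta$, so they have directional derivatives. By Clarke's mean value theorem [9, Proposition 2.6.5] and upper semicontinuity, $x_n'(\theta;h)=J_nh$ for $J_0=0$ and suitable selections from $\partial T$ and $\partial P_C$. Apply the first assertion with $\mathcal D=\partial T$. □

The resolvent of a semialgebraic bifunction is defined by a first-order formula, so it is semialgebraic. Also, a semialgebraic set of dimension zero is finite. This gives the following result for the problem of [26].

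**Corollary 3.4.** *In (1.4), let $H=\mathbb R^d$ and $F(S)\cap\Omega\neq\emptyset$. Suppose that $C$, $S$, $A$, the bifunction and the control sequences are semialgebraic, with $\alpha_n\to0$ and $\lim n(1-\beta_n)\alpha_n>1$. Then, for all but finitely many $\mu>0$, both one-sided derivatives of $x_n(\mu)$ converge to $z'(\mu)$.*

The value $1$ cannot be admitted in (1.5).

**Example 3.5.** Identify $C=\mathbb R^2$ with $\mathbb C$. For $\theta>0$, let

$$T(x,\theta)=Rx,\qquad R=\frac{1+i\theta}{1-i\theta},\qquad Q=I,\qquad u=x_0=1.$$

Assumption (S) holds with $\gamma=1$, and $z(\theta)=0$. Take $\beta_n=0$ and $\alpha_n=1/(n+2)$, the choice for which Lieder [17] proved a sharp residual bound. By induction,

$$x_n=\frac{1-R^{n+1}}{(n+1)(1-R)},\qquad\text{so}\qquad \frac{dx_n}{d\theta}=-\frac{R^nR'}{1-R}+O(1/n).$$

Therefore $|dx_n/d\theta|\to1/(\theta\sqrt{1+\theta^2})\neq0$ for every $\theta>0$.

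We now drop semialgebraicity and finite dimension, and assume instead:

**(H)** $T:C\to C$ is a fixed nonexpansive mapping with $K=F(T)\ne\emptyset$. The functions $Q(\theta)$ and $u(\theta)$ are $C^1$ in norm on $[0,1]$, with $Q(\theta)$ self-adjoint and $Q(\theta)\ge\gamma I$. The point $x_0$ is fixed, and (C1) and (C2) hold.

From now on, primes denote derivatives in $\theta$ and integrals are over $[0,1]$. The vector $\nu=u-Qz$ is an outward normal to $K$ at $z$. As shown below, $z$ and $\nu$ are Lipschitz. For a Lipschitz curve $y$, define

$$\mathcal K=\int\langle\nu',z'\rangle\,d\theta,\qquad \mathcal E(y)=\int\langle Q(y'-z'),y'-z'\rangle\,d\theta.$$

Monotonicity of the normal cone gives $\mathcal K\ge0$. This number depends on $T$ only through $K$, and it measures the curvature of $K$ along the path of minimizers. For a ball of radius $\rho$, the integrand is $\|\nu\|\|z'\|^2/\rho$.

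**Theorem 3.6.** *Under (H), the algorithms (1.2) and (1.3) satisfy*

$$\limsup_{t\to0}\mathcal E(x_t)\le\mathcal K,\qquad \limsup_{n\to\infty}\int\|x_n'-z'\|^2\,d\theta\le\frac{\mathcal K}{\gamma}.$$

*If $K$ is a finite intersection of closed half-spaces, then $\mathcal K=0$.*

*Proof.* *Step 1. Uniform bounds.* Let $W_t^\theta$ be the mapping on the right of (1.2), and fix $p\in K$. For small $t$, it is a $(1-\gamma t)$-contraction, and $\|W_t^\theta p-p\|\le t\|Qp-u\|$. Hence $x_t$ and $x_n$ are uniformly bounded. On bounded sets,

$$\|W_t^\theta x-W_t^{\tilde\theta}x\|\le Mt|\theta-\tilde\theta|.$$

Thus $x_t$ is $(M/\gamma)$-Lipschitz in $\theta$. With $\lambda_n=(1-\beta_n)\alpha_n$, the Lipschitz constants $\ell_n$ of $x_n$ eventually satisfy $\ell_{n+1}\le(1-\gamma\lambda_n)\ell_n+M\lambda_n$, so they are bounded too. All these bounds depend on $T$ only through $p$. By Lemma 2.1, $z$ is Lipschitz, and $x_t$, $Tx_t$, $x_n$ and $Tx_n$ converge to it uniformly.

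*Step 2. Two identities.* Suppose that $y\to z$ uniformly, with bounded Lipschitz constants. Testing against step functions shows that $y'\rightharpoonup z'$ in $L^2(0,1;H)$. Since $(Qy-u)'=Qy'+Q'y-u'$, expansion of the squares gives

$$\int\langle(Qy-u)',y'\rangle=\mathcal E(y)-\mathcal K+o(1), \tag{3.6}$$

$$\int\|y'\|^2-\int\|z'\|^2=\int\|y'-z'\|^2+o(1). \tag{3.7}$$

*Step 3. The implicit algorithm.* Put $w_t=Tx_t$ and $v_t=w_t-t(Qw_t-u)$. Almost everywhere, $\|w_t'\|\le\|x_t'\|$. Firm nonexpansiveness of $P_C$ gives

$$\|x_t'\|^2+\|v_t'-x_t'\|^2\le\|v_t'\|^2\le\|w_t'\|^2-2t\langle(Qw_t-u)',w_t'\rangle+O(t^2).$$

Consequently,

$$\|v_t'-x_t'\|^2+2t\langle(Qw_t-u)',w_t'\rangle\le O(t^2).$$

By (3.6), $\limsup\mathcal E(w_t)\le\mathcal K$. The same inequality shows that $\|x_t'-w_t'\|=O(\sqrt t)$ uniformly almost everywhere. This proves the first bound.

*Step 4. The explicit algorithm.* Put $w_n=Tx_n$ and

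$$a_n=\int\|x_n'\|^2-\int\|z'\|^2,\qquad b_n=\int\|w_n'\|^2-\int\|z'\|^2\le a_n.$$

Convexity of the squared norm gives

$$a_{n+1}\le\beta_na_n+(1-\beta_n)\Big[b_n-2\alpha_n\int\langle(Qw_n-u)',w_n'\rangle+O(\alpha_n^2)\Big].$$

By (3.6) and (3.7), the integral is at least $\gamma b_n-\mathcal K+o(1)$. Therefore, once $2\gamma\alpha_n\le1$,

$$a_{n+1}\le(1-2\gamma\lambda_n)a_n+2\lambda_n(\mathcal K+o(1)).$$

Apply Lemma 2.2(ii) to $(a_n-\mathcal K/\gamma)^+$, and then use (3.7).

*Step 5. Polyhedra.* Partition $[0,1]$ into finitely many sets according to which constraints are active at $z(\theta)$. On each set, $\nu$ lies in the span $L$ of the active normals, and $z$ lies in a translate of $L^\perp$. At almost every point of that set, $\nu'\in L$ and $z'\in L^\perp$. Hence $\mathcal K=0$. □

The curvature term cannot be removed, even for smooth mappings.

**Theorem 3.7.** *Let $H$ be separable, let $C=H$, and let $K\subset H$ be nonempty, closed and convex. Take $Q$, $u$, $x_0$ and the control sequences as in (H). There is a nonexpansive $C^\infty$ mapping $T:H\to H$ with $F(T)=K$ such that*

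$$\limsup_{t\to0}\mathcal E(x_t)=\mathcal K,\qquad \limsup_{n\to\infty}\mathcal E(x_n)\ge\mathcal K.$$

*Consequently, for either algorithm, the derivatives converge to $z'$ in $L^2$ for every nonexpansive $T$ with $F(T)=K$ if and only if $\mathcal K=0$.*

*Proof.* If $K=H$, take $T=I$. Otherwise, separability allows us to write

$$K=\bigcap_{j\ge1}\{x:\langle e_j,x\rangle\le r_j\},\qquad\|e_j\|=1.$$

Let $K_k$ be the intersection of the first $k$ half-spaces, and let $z_k$ be the minimizer over $K_k$. For each $\theta$, the points $z_k$ are the projections of $Q^{-1}u$, in the inner product defined by $Q$, onto sets decreasing to $K$. Hence $z_k\to z$.

By Step 1 of the preceding proof, the curves $z_k$ have a common Lipschitz constant. By Step 5, $\int\langle(Qz_k-u)',z_k'\rangle=0$. Thus (3.6) gives

$$\mathcal E(z_k)\to\mathcal K. \tag{3.8}$$

Choose a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$, satisfies $0\le\psi'\le1$, and has bounded derivatives of every order. For numbers $0<c_j\le2^{-j}$, set

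$$A_jx=\psi(\langle e_j,x\rangle-r_j)e_j,\qquad T^{(k)}=I-\sum_{j\le k}c_jA_j,\qquad T=I-\sum_{j\ge1}c_jA_j.$$

These mappings are $C^\infty$. The last two are convex combinations of $I$ and the nonexpansive mappings $I-A_j$. For $p\in K$, the number $\langle A_jx,x-p\rangle$ is nonnegative, and it is positive exactly when $x$ violates the $j$-th constraint. Hence $F(T^{(k)})=K_k$ and $F(T)=K$.

We choose the $c_j$ inductively. Note that $\mathcal E$ is lower semicontinuous under uniform convergence of curves with bounded Lipschitz constants. Suppose that $c_1,\dots,c_k$ have been chosen. By Lemma 2.1, there are $t_k<1/k$ and $n_k>k$ such that the approximations generated by $T^{(k)}$ satisfy

$$\mathcal E(x_{t_k})>\mathcal E(z_k)-1/k,\qquad \mathcal E(x_{n_k})>\mathcal E(z_k)-1/k. \tag{3.9}$$

For fixed $t_k$ and $n_k$, these approximations depend continuously on the mapping in the supremum norm. So there is $\delta_k>0$ such that (3.9) persists for every nonexpansive mapping that fixes $K$ pointwise and is within $\delta_k$ of $T^{(k)}$. Require $c_j\le2^{-j}\delta_k$ for all $j>k$.

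The resulting $T$ satisfies (3.9) for every $k$. The conclusions follow from (3.8) and Theorem 3.6. □

**Remark 3.8.** Let $K$ be the unit disc in $\mathbb R^2$, and take $Q=I$, $u(\theta)=(2,\theta)$, $\alpha_n=(n+1)^{-1/2}$ and $\beta_n=1/2$. Then $\mathcal K>0$. For every semialgebraic nonexpansive mapping with fixed point set $K$, Theorem 3.3 gives convergence of the derivatives at all but finitely many parameters. For the $C^\infty$ mapping of Theorem 3.7, they fail to converge to $z'$ on a set of positive measure, since they are uniformly bounded and do not converge in $L^2$.

Example 3.5 shows that the threshold in (1.5) is sharp when $\beta_n=0$. We do not know whether it can be lowered under (C2).

## References

[1] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] T. Beck, *Automatic differentiation of iterative processes*, J. Comput. Appl. Math., **50**(1994), 109-118.

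[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J. Bolte, A. Daniilidis, A. Lewis, *Tame functions are semismooth*, Math. Program., **117**(2009), 5-19.

[5] J. Bolte, E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., **188**(2021), 19-51.

[6] J. Bolte, E. Pauwels, S. Vaiter, *Automatic differentiation of nonsmooth iterative algorithms*, Adv. Neural Inf. Process. Syst., **35**(2022).

[7] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24**(1967), 82-90.

[8] K.L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., **25**(1954), 463-483.

[9] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[10] D. Davis, D. Drusvyatskiy, S. Kakade, J.D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., **20**(2020), 119-154.

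[11] A.J. Engler, A. Prestel, *Valued Fields*, Springer, 2005.

[12] J.C. Gilbert, *Automatic differentiation and iterative processes*, Optim. Methods Softw., **1**(1992), 13-21.

[13] D.Yu. Grigoriev, M.F. Singer, *Solving ordinary differential equations in terms of series with real exponents*, Trans. Amer. Math. Soc., **327**(1991), 329-351.

[14] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[15] F. Iutzeler, E. Pauwels, S. Vaiter, *Derivatives of stochastic gradient descent in parametric optimization*, Adv. Neural Inf. Process. Syst., **37**(2024).

[16] K. Kurdyka, W. Pawłucki, *Subanalytic version of Whitney's extension theorem*, Studia Math., **124**(1997), 269-280.

[17] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405-418.

[18] S. Mehmood, F. Knoll, P. Ochs, *Understanding the curse of unrolling*, arXiv:2602.19733, 2026.

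[19] S. Mehmood, P. Ochs, *Automatic differentiation of optimization algorithms with time-varying updates*, arXiv preprint, 2024.

[20] E. Pauwels, S. Vaiter, *The derivatives of Sinkhorn–Knopp converge*, SIAM J. Optim., **33**(2023), 1494-1517.

[21] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., **32**(1984), 555-560.

[22] J.-L. Verdier, *Stratifications de Whitney et théorème de Bertini–Sard*, Invent. Math., **36**(1976), 295-312.

[23] A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations, **9**(1984), 439-466.

[24] H.K. Xu, *An iterative approach to quadratic optimization*, J. Optim. Theory Appl., **116**(2003), 659-678.

[25] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Stud. Comput. Math., vol. 8, North-Holland, 2001, 473-504.

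[26] Y. Yao, Y.-C. Liou, J.-C. Yao, *Algorithms for approximating minimization problems*, Fixed Point Theory, **12**(2011), No. 1, 217-232.
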